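# Subtraction-free calculation of p-values for one-sided Kolmogorov–Smirnov type statistics in subquadratic time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast methods for exact boundary-crossing probabilities of $n$ uniform order statistics take quadratic time and rely on cancellation. The methods that avoid cancellation take cubic time. We show that no such trade-off is necessary.

Given the gaps between consecutive bounds, one-sided p-values and one- or two-sided non-crossing probabilities can be computed exactly with $O(n^{11/6+\varepsilon})$ additions, multiplications and divisions of non-negative numbers, for any fixed $\varepsilon>0$. This algorithm uses precomputed real constants, whose cost is not counted, and its interest is theoretical. For the one-sided problem we also give a short subtraction-free algorithm with $O(n^2\log n)$ operations and a rounding error bound that does not deteriorate as the p-value shrinks. Finally, $\Omega(n\log n)$ arithmetic operations are needed even when subtraction is allowed.

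*Keywords:* Goodness-of-fit, Boundary crossing, Order statistics, Subtraction-free complexity, Relative accuracy

## 1. Introduction

Let $U_{(1)}\le\dots\le U_{(n)}$ be the order statistics of $n$ independent uniform variables on $[0,1]$. For non-decreasing sequences of bounds in $[0,1]$, consider the one-sided and two-sided non-crossing probabilities

$$\mathrm{NCPROB}(B_1,\dots,B_n):=\Pr[\forall i:U_{(i)}\le B_i],\tag{1}$$

$$\Pr[\forall i:b_i\le U_{(i)}\le B_i].\tag{2}$$

Moscovich (2023) computes (1) in $O(n^2)$ operations. His method advances all paths of a Poisson process by many steps with one FFT, and then subtracts the paths that crossed the boundary. Earlier methods, which only add up non-crossing paths, need $O(n^3)$ operations. This raises a question: is subtraction what makes the problem quadratic rather than cubic?

To make the question precise, sort the bounds together with $0$ and $1$, and call the consecutive differences the *gaps*. An algorithm is *subtraction-free* if it starts from the gaps and from non-negative real constants, and uses only addition, multiplication and division by positive numbers. The operations and the constants may depend on $n$ and on the ordering of the bounds, including ties. They may not otherwise depend on the values of the bounds. We count arithmetic operations and treat the constants as precomputed.

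**Theorem 1.** *For every fixed $\varepsilon>0$, each of the probabilities (1), (2) and $1-\mathrm{NCPROB}(B_1,\dots,B_n)$ can be computed exactly by a subtraction-free algorithm with $O(n^{11/6+\varepsilon})$ operations.*

So subtraction is not needed to reach quadratic time, or even to beat it. The implied constant in Theorem 1 is large. The next algorithm is asymptotically slower but much simpler.

**Theorem 2.** *Both $\mathrm{NCPROB}$ and $1-\mathrm{NCPROB}$ can be computed exactly by a subtraction-free algorithm with $O(n^2\log n)$ additions and multiplications, rational constants, and memory for $O(n)$ numbers.*

### 1.1 Outline

Section 2 explains why one would avoid subtraction, and Section 3 surveys earlier work. Section 4 sets up the tools. Theorems 1 and 2 are proved in Sections 5 and 6. The lower bound is in Appendix A.

## 2. Motivation

For the one-sided Kolmogorov–Smirnov, Higher Criticism and Berk–Jones statistics under a continuous null, the p-value equals $1-\mathrm{NCPROB}$ for suitable bounds (Moscovich, 2023, Section 2). In large-scale testing the p-values of interest are tiny, so their relative error is what matters. A small absolute error in NCPROB does not control it.

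Subtraction-free algorithms do control it (Demmel et al., 2008). Let $\mathbf u$ be the unit roundoff and assume that no overflow or underflow occurs. Suppose two non-negative numbers carry $D_1$ and $D_2$ rounding factors of the form $1\pm\mathbf u$. Then their computed sum carries at most $\max(D_1,D_2)+1$ such factors, and their computed product at most $D_1+D_2+1$. The magnitude of the answer plays no role.

## 3. Existing methods

### 3.1 Methods that subtract

Quadratic methods for (1) include the polynomial integration of Moscovich, Nadler and Spiegelman (2016) and the block method of Moscovich (2023). For (2), the Hessenberg determinant of Steck (1971) can be evaluated in $O(n^2)$ operations, with severe cancellation. The FFT method of Moscovich and Nadler (2017) takes $O(n^2\log n)$.

Thiagarajan (2020) reports a linear-time recursion for the joint distribution function. By Appendix A, linear time is impossible for arbitrary bounds when cost is counted in the four arithmetic operations. We know of no other published claim of an exact subquadratic method for arbitrary bounds.

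### 3.2 Methods that do not

The recursions of Noé (1972), Friedrich and Schellhaas (1998), and Khmaladze and Shinjikashvili (2001) add only non-negative terms and cost $O(n^3)$. Von Schroeder and Dickhaus (2020) use this property of Noé's recursion to obtain faithfully rounded results.

Subtraction-free complexity was studied in general by Fomin, Grigoriev and Koshevoy (2016). With additions and multiplications alone, convolving two arbitrary vectors takes quadratic time (Schnorr, 1976). We will exploit the special form of the Poisson kernel.

We borrow several ideas:

- Advancing in blocks of steps comes from Moscovich (2023).
- Hiding a signed computation under a large positive term is the device of Hrubeš (2020).
- Proposition 1 starts from Gaussian gridding (Dutt and Rokhlin, 1993), applied recursively as in butterfly algorithms (Michielssen and Boag, 1996). These are approximation methods, and we have to make the result exact.
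- Section 6 uses the binary counter of Bentley and Saxe (1980).

## 4. Technical background

### 4.1 Stepwise propagation

Let $0=t_0\le t_1\le\dots\le t_\nu=1$ be the sorted list of bounds and endpoints, with gaps $x_s=t_s-t_{s-1}$. Let $F_n$ be the empirical distribution function. Up to a null event, non-crossing means that

$$\mathrm{lo}_s\le nF_n(t_s)\le\mathrm{hi}_s,\qquad s=1,\dots,\nu.$$

Here $\mathrm{lo}_s$ counts the bounds $B_i$ in positions $1,\dots,s$ of the list, and $\mathrm{hi}_s$ counts the bounds $b_i$ in positions $1,\dots,s-1$. In the one-sided case $t_s=B_s$ for $s\le n$, and $\mathrm{hi}_s=n$. Both sequences are non-decreasing, with increments at most one.

Put $Q(0,l)=\delta_{0,l}$ and

$$Q(s,l)=\mathbf 1\{\mathrm{lo}_s\le l\le\mathrm{hi}_s\}\sum_{j\le l}Q(s-1,j)\frac{x_s^{l-j}}{(l-j)!}.\tag{3}$$

This is Poisson propagation without its normalizing factors. We call $l$ the *level*. Since $x^d/d!$ is the volume of the ordered $d$-tuples in an interval of length $x$, the weight of a path is the volume of a set of point configurations. The non-crossing probability is $n!\,Q(\nu,n)$.

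In the one-sided case, splitting according to the first violated bound gives

$$1-\mathrm{NCPROB}=n!\sum_{i=1}^nQ(i-1,i-1)\frac{(1-B_i)^{n-i+1}}{(n-i+1)!}.\tag{4}$$

Each $1-B_i$ is a sum of gaps.

### 4.2 Storing signed numbers

**Definition 1.** Let $S\ge0$ be a computed quantity and $c\ge0$ a constant. A real number $g$ is *stored with bound $c$ relative to $S$* if both $cS+g$ and $cS-g$ have been computed without subtraction.

**Lemma 1.** *The following operations are subtraction-free.*

1. *Raising a bound costs $O(1)$. In particular, if $g$ has bound $c$, then $c'S+g$ is available for any constant $c'\ge c$.*
2. *If $g_1,g_2$ have bounds $c_1,c_2$ and $\lambda_1,\lambda_2$ are real constants, then $\lambda_1g_1+\lambda_2g_2$ can be stored with bound $|\lambda_1|c_1+|\lambda_2|c_2$ at cost $O(1)$.*
3. *If $g$ has bound $c$ relative to $S$ and $h$ has bound $c'$ relative to $1$, then $gh$ can be stored with bound $cc'$ relative to $S$ at cost $O(1)$.*
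4.  *Two polynomials of degree at most $r\ge2$, with coefficients stored as $g$ and $h$ are in part 3, can be multiplied at cost $O(r\log r)$. The resulting bound is $cc'r^{O(1)}$.*

*Proof.* For part 1, add $(c'-c)S$. For part 2, note that a change of sign swaps the two stored numbers. Part 3 is the identity

$$cc'S\pm gh=\tfrac12\big[(cS+g)(c'\pm h)+(cS-g)(c'\mp h)\big].$$

For part 4, run the radix-two FFT on real and imaginary parts using parts 1–3. There are $O(\log r)$ layers, and each linear layer multiplies the bound by at most a constant. ∎

### 4.3 Transposition

Call an algorithm *linear in $q$* if quantities that depend on the vector $q$ are only added to one another or multiplied by quantities independent of $q$. Reversing the edges of such an algorithm computes the transposed map (Bürgisser, Clausen and Shokrollahi, 1997, Chapter 13). The cost changes by a constant factor plus the number of inputs and outputs. The edge weights do not change, so no subtraction is introduced.

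## 5. Proposed algorithm

We advance (3) by $k\approx n^{1/6}$ steps at a time. Paths that stay far from the limits are handled by one convolution, which Section 5.1 performs in almost linear time. Paths that start close to a limit are treated in Section 5.2. In both cases the answer is a positive main term plus a signed correction, and the correction is small enough to be absorbed by Lemma 1. Throughout, fix $0<\varepsilon\le\frac12$.

### 5.1 Poisson convolution without subtraction

**Proposition 1.** *Let $u_1,\dots,u_N\in[1,e]$ be constants. The power sums $\sum_su_s^if_s$, $0\le i<N$, can be computed by a subtraction-free algorithm, linear in $f$, with $O(N^{1+\varepsilon})$ operations.*

*Proof.* Let $C(N)$ be the worst-case cost over all choices of nodes, for $N$ a power of two. By diagonal scaling and splitting, a problem with $O(N)$ positive nodes of bounded ratio and $O(N)$ consecutive exponents costs $O(C(N)+N)$. Fix a power of two $M\ge2$, and let $N$ be large in terms of $M$.

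*An approximate factorization.* Write $\theta_s=\log u_s$ and $g(d)=e^{-d^2/2N}$. For multiples $m$ of $M$ in $[-N,3N]$, define

$$\Phi(s,m)=\frac{M}{\sqrt{2\pi N}}e^{-N\theta_s^2/2}u_s^m,\qquad\Psi(m,i)=g(m-i)\mathbf 1\{-N\le m-i\le2N\}.$$

Wherever it is non-zero, the rank-one matrix $\Omega_m(s,i):=\Phi(s,m)\Psi(m,i)$ satisfies

$$\Omega_m(s,i)=u_s^i\,\frac{M}{\sqrt{2\pi N}}\,g(m-i-N\theta_s).\tag{5}$$

Define $\eta$ by $\sum_m\Omega_m(s,i)=u_s^i(1-\eta(s,i))$. Then $\eta(s,i)$ depends on $i$ only through $i\bmod M$. By Poisson summation, the untruncated Gaussian sum is $1+O(e^{-2\pi^2N/M^2})$. The omitted terms have $|m-i-N\theta_s|>N$ and contribute $O(e^{-N/2})$. Hence

$$|\eta(s,i)|\le e^{-N/M^2}.$$

*The cost of the factors.* Up to scaling, $\Phi$ computes $O(N/M)$ power sums of the nodes $u_s^M$. Divide the nodes into at most $2M$ groups, each with at most $N/M$ nodes and with $\theta_s$ varying by at most $1/M$. Applying $\Phi$ then costs $O(MC(N/M)+N)$.

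Since $g(m-i)=g(m)g(i)(e^{m/N})^i$, the matrix $\Psi$ also computes power sums, restricted to a band. For each $m$, split the permitted interval of exponents into maximal dyadic intervals of length at most $N/M$. A dyadic interval of length $\ell$ is used by $O(\ell)$ values of $m$. For $\ell=N/M$ this is clear. For smaller $\ell$, it holds because an edge of the band must meet the parent interval. So applying $\Psi$ costs $O(\sum_\ell(N/\ell)(C(\ell)+\ell))$, with $\ell$ ranging over the powers of two up to $N/M$.

*The correction.* Put $w=\lfloor\kappa N/M^2\rfloor$ for a small absolute constant $\kappa>0$. Divide the exponents into intervals of length at most $w$. Divide the nodes into groups of size at most $w$ on which $N\theta_s$ varies by at most $w$. This cuts the matrix into $K=O(M^4)$ blocks.

For each block $\beta$, choose $m_\beta$ so that $|m_\beta-i-N\theta_s|\le3w$ on the block. By (5), we have $\Omega_{m_\beta}(s,i)\ge e^{-w}u_s^i$ there. Let $K_m$ be the number of blocks with $m_\beta=m$. Let $R_\beta$ equal $\eta(s,i)u_s^i$ on $\beta$ and zero elsewhere. We have the exact identity

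$$(u_s^i)_{s,i}=\sum_m\Big(1-\frac{K_m}{K}\Big)\Omega_m+\sum_\beta\Big(\frac{\Omega_{m_\beta}}K+R_\beta\Big).\tag{6}$$

The first sum is applied through $\Phi$ and $\Psi$, with a non-negative diagonal matrix between them.

Now fix a block $\beta=G\times I$, with first exponent $i_0$, and write $m=m_\beta$. Put

$$f'_s=u_s^{i_0}f_s,\qquad S=\sum_{s\in G}f_s',\qquad v=\min_{s\in G}\Phi(s,m)u_s^{-i_0}.$$

Removing $vu_s^{i_0}\Psi(m,i)\mathbf 1_\beta$ from $\Omega_m$ leaves a sum of two non-negative rank-one matrices, which costs $O(N)$ to apply. It remains to compute

$$\frac{v\Psi(m,i)}K\,S+\sum_{s\in G}\eta(s,i)u_s^{i-i_0}f'_s,\qquad i\in I.\tag{7}$$

The coefficient of $S$ is at least $e^{-w}/K$. Prefix and suffix sums store each $f_s'$ with bound $1$ relative to $S$.

For $i$ in a fixed residue class modulo $M$, the signed sums in (7) are Taylor coefficients of $\sum_s\eta(s,i)f'_s/(1-u_s\xi)$. Add these fractions along a balanced binary tree, and multiply the final numerator by the reciprocal series of the denominator. The denominators are constant polynomials, and one of degree $\ell$ has coefficients of modulus at most $(1+e)^\ell$. The first $w$ coefficients of the reciprocal series are at most $(4e)^w$.

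By Lemma 1 this takes $O(w\log^2w)$ operations and gives the bound $e^{-N/M^2+O(w)}$, where the constant in $O(w)$ is absolute. For small $\kappa$ and large $N$, the bound is less than $e^{-w}/K$. So (7) is available without subtraction.

Altogether, for an absolute constant $C_0$,

$$C(N)\le C_0\sum_{\ell\le N/M}\frac N\ell\,C(\ell)+O_M(N\log^2N).$$

Choose $M$ so that $C_0M^{-\varepsilon}/(1-2^{-\varepsilon})\le\frac12$. Induction gives $C(N)=O(N^{1+\varepsilon})$. ∎

**Proposition 2.** *The sums $\sum_{j\le l}q_j/(l-j)!$, $0\le l\le n$, can be computed by a subtraction-free algorithm, linear in $q$, with $O(n^{1+\varepsilon})$ operations.*

*Proof.* Decompose the part of the matrix below the diagonal into dyadic squares. After reversing one index, a square of side $N$ has entries $1/(i+i'+1)!$ for $0\le i,i'<N$. Gauss–Legendre quadrature on $[0,1]$ with $N$ nodes is exact for the Beta integral, so

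$$\frac1{(i+i'+1)!}=\sum_{s=1}^N\omega_s\frac{u_s^i}{i!}\,\frac{(1-u_s)^{i'}}{i'!},\qquad\omega_s>0.$$

The nodes satisfy $\min(u_s,1-u_s)\ge cN^{-2}$ for an absolute $c>0$ (Szegő, 1975, Section 6.21). Each of the two factors therefore splits into $O(\log N)$ groups of nodes with ratio at most $e$. Apply Proposition 1 and its transpose with $\varepsilon/2$ in place of $\varepsilon$, and sum over the squares. ∎

### 5.2 Paths that start near the boundary

Consider $k\le n$ steps of (3) with $x_1+\dots+x_k=1$. Assume that $0\le\mathrm{lo}_s\le k$, that there are no upper limits, and that the initial vector $Q(0,\cdot)=q$ is supported on $\{0,\dots,k\}$. All the algorithms in this subsection are linear in $q$.

Write $z_s=x_1+\dots+x_s$ and $y_s=x_{s+1}+\dots+x_k$. Thus $y_s$ is stored with bound $1$ relative to $1$. Let $\rho(z)$ be the total weight of the surviving paths that are at level $k$ at time $z$. On gap $s$, with $v=z-z_{s-1}$,

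$$\rho(z)=\sum_{h=0}^kQ(s-1,h)\frac{v^{k-h}}{(k-h)!}.\tag{8}$$

The function $\rho$ is continuous, since level $k$ is never removed. Define the moments

$$\mu_{L,j}=\int_0^1\rho(z)z^j(1-z)^Ldz,\qquad\mu_L=\mu_{L,0}.$$

Integrating over the time at which a path reaches level $k+1$ gives $Q(k,k+1+L)=\mu_L/L!$. So our task is to compute all the $\mu_L$.

Let $\tilde\rho=k\rho-z\rho'$, and denote its moments by $\tilde\mu_{L,j}$.

**Lemma 2.** *Given $A\ge k$ and $L=O(n)$, all $\mu_{L,j}$ and $\tilde\mu_{L,j}$ with $j\le A$ can be computed without subtraction in $O(kA^2\log n)$ operations.*

*Proof.* The coefficients in (8) cost $O(k^3)$, by (3). The function $\tilde\rho$ has the same form, with coefficients

$$\tilde Q(s,h)=hQ(s,h)-z_sQ(s,h-1).$$

These can be found without subtraction, starting from $\tilde Q(0,h)=hq_h$. Writing $h=j+(h-j)$ in (3) shows that $\tilde Q$ also satisfies (3) at the levels $h>\mathrm{lo}_s$. At $h=\mathrm{lo}_s$ it equals $hQ(s,h)$, and below that level it vanishes.

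On each gap, expand $z^j\rho$ and $z^j\tilde\rho$ in powers of $v$ for all $j\le A$. This costs $O(A^2)$, and all coefficients are non-negative. It remains to evaluate, for $\alpha\le2A$,

$$\int_0^{x_s}\frac{v^\alpha}{\alpha!}\frac{(y_s+x_s-v)^L}{L!}\,dv=\frac1{N!}\sum_{p>\alpha}\binom Npx_s^py_s^{N-p},\qquad N=L+\alpha+1.\tag{9}$$

Both sides are the volume of the configurations of $N$ ordered points in $[z_{s-1},1]$ with more than $\alpha$ points in gap $s$.

The sum can be read from $(x_s\xi+y_s)^N$ after imposing the relation $\xi^{2A+2}=\xi^{2A+1}$, which pools the high powers of $\xi$. Repeated squaring gives the first value of $N$ in $O(A^2\log n)$ operations. Each later value costs $O(A)$. ∎

The next lemma provides the small quantities that we will absorb. Its bounds hold for all gaps.

**Lemma 3.** *Let $L\ge1$. At the cost given in Lemma 2, the moments $\mu_{L,j}$ with $j\le A$ can be stored relative to $S=\mu_L$ with bounds*

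$$c_j=\prod_{i=1}^j\frac{k+i}{L+1+k+i}\le\binom{k+j}j\frac{j!}{L^j}.$$

*Proof.* For $j\ge1$, integration by parts gives

$$(L+1)\mu_{L,j}=(k+j)\mu_{L+1,j-1}-\tilde\mu_{L+1,j-1}.$$

Substitute $\mu_{L+1,j-1}=\mu_{L,j-1}-\mu_{L,j}$ and rearrange:

$$c_jS-\mu_{L,j}=\frac{c_j}{c_{j-1}}\big(c_{j-1}S-\mu_{L,j-1}\big)+\frac{\tilde\mu_{L+1,j-1}}{L+1+k+j}.$$

This computes the differences recursively, without subtraction, from $c_0S-\mu_{L,0}=0$. The sums $c_jS+\mu_{L,j}$ are immediate. ∎

**Proposition 3.** *In the setting of this subsection, all $Q(k,l)$ with $l\le2n$ can be computed by a subtraction-free algorithm, linear in $q$, with $O(n^{1+\varepsilon}+k^6\log^6n)$ operations.*

*Proof.* Set

$$d=k(k+1),\qquad J=\lceil C_1k^2\log^2n\rceil,\qquad A=J+d,$$

where $C_1$ is a large absolute constant. The levels up to $k+64kA$ are obtained step by step from Proposition 2, after scaling by powers of each non-zero gap. This fits in the stated budget.

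For $64kA\le L\le2n$, put $r=\lfloor L/(32k)\rfloor$, so that $r\ge A$. We compute $\mu_{L+t}$ for all $0\le t\le r$ at once. Expanding $(1-z)^t$ gives

$$\mu_{L+t}=S+H_t+R_t,\tag{10}$$

where $S=\mu_L$ and

$$H_t=\sum_{1\le j<J}(-1)^j\binom tj\mu_{L,j},\qquad R_t=\sum_{j=J}^t(-1)^j\binom tj\mu_{L,j}.$$

It suffices to store $H_t$ and $R_t$ with bound $\frac12$ relative to $S$.

*The terms $H_t$.* The binomial transform is a diagonal rescaling of the map in Proposition 2. Apply it to the two non-negative sequences $c_jS\pm(-1)^j\mu_{L,j}$, $1\le j<J$. In $O(r^{1+\varepsilon})$ operations this stores every $H_t$, with bound at most

$$\sum_{j\ge1}\binom{k+j}j\Big(\frac rL\Big)^j=\Big(1-\frac rL\Big)^{-k-1}-1<\frac12.$$

*The terms $R_t$.* Let $\pi(t)=\prod_{i=1}^{k+1}(L+t+i)/(L+i)$, so that $1\le\pi(t)<2$ for $0\le t\le r$. On each gap, $\rho$ is a polynomial of degree at most $k$ in $1-z$. Integrating term by term shows that

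$$\pi(t)\mu_{L+t}=\sum_{s=0}^{k-1}p_s(t)y_s^t$$

for some polynomials $p_s$ of degree at most $k$. Also, $\pi(t)(S+H_t)$ is a polynomial in $t$ of degree at most $k+J$. Since $y_0=1$, it follows that

$$\sum_{t\ge0}\pi(t)R_t\xi^t=\frac{P(\xi)}{(1-\xi)^J\chi(\xi)},\qquad\chi(\xi)=\prod_{s=0}^{k-1}(1-y_s\xi)^{k+1},\tag{11}$$

where $\deg P<A$.

For $t<A$, Lemma 3 and the definition of $R_t$ store $\pi(t)R_t$ with bound $2^{A+1}c_J$. To obtain $P$, multiply these initial terms by the $A$ linear factors of the denominator, modulo $\xi^A$. Each factor doubles the bound. So $P$ is stored with bound $2^{2A+1}c_J$, at cost $O(A^2)$.

Next, modulo $\xi^{r+1}$,

$$\frac1{\chi(\xi)}=\prod_{i:\,2^i\le r}\ \prod_{s=0}^{k-1}\big(1+y_s^{2^i}\xi^{2^i}\big)^{k+1}.$$

Each inner product can be stored relative to $1$ with bound $2^d$, at cost $O(d^2+k\log n)$. The first $r+1$ coefficients of $(1-\xi)^{-J}$ are constants no larger than $(2r)^J/J!$.

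Multiply $P$ by these $O(\log n)$ series using part 4 of Lemma 1, and divide by $\pi(t)$. This stores all the $R_t$ in $O(r\log^2n)$ further operations. Because $c_J\le2^{k+J}J!/L^J$, their bound is at most

$$2^{2A+1}c_J\frac{(2r)^J}{J!}\,2^{O(d\log n+\log^2n)}\le\Big(\frac{16r}L\Big)^J2^{O(d\log n+\log^2n)}.$$

Since $16r/L\le\frac12$, this is less than $\frac12$ when $C_1$ is large. Hence (10) is available without subtraction.

Finally, replace $L$ by $L+r+1$ and repeat. There are $O(k\log n)$ windows, of total length $O(n)$. Each costs $O(kA^2\log n+r^{1+\varepsilon})$, and summing gives the claim. ∎

### 5.3 Advancing by a block

**Proposition 4.** *Any $k\le n$ consecutive steps of (3), with both lower and upper limits, can be performed without subtraction in $O(n^{1+\varepsilon}+k^6\log^6n)$ operations.*

*Proof.* Renumber the steps $1,\dots,k$, and let $T$ be the sum of their gaps. If $T=0$, the block only sets some entries to zero. Otherwise replace $x_s$ by $x_s/T$ and $Q(s,l)$ by $Q(s,l)/T^l$. We may thus assume $T=1$.

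Put $a=\mathrm{lo}_k+1$ and $a'=\mathrm{hi}_1$. If $a'\le a$, only $O(k)$ levels occur, and (3) costs $O(k^3)$. Otherwise, divide the paths into four classes by their initial level $j$ and final level $l$.

1. *$j\ge a$ and $l<a'$.* No limit can be violated, so Proposition 2 applies.

2. *$j<a$ and $l<a'$.* Only the lower limits matter. Shift the levels so that $a-1$ becomes $k$. The initial levels then lie in $\{0,\dots,k\}$, and Proposition 3 applies.

3. *$j\ge a$ and $l\ge a'$.* Only the upper limits matter. Reverse time and replace each level $h$ by $a'+k-h$. The required map becomes a restriction of the transpose of a map in Proposition 3, so Section 4.3 applies.

4. *$j<a$ and $l\ge a'$.* There are at most $k$ possible final levels. Integrate over the times $z<z'$ at which the path reaches levels $a$ and $a'$. With $p=a'-a-1$, the total weight at level $l$ is

$$\iint_{z<z'}\rho(z)\frac{(z'-z)^p}{p!}\sigma_l(z')\,dz\,dz'.$$

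Here $\rho$ comes from class 2, and $\sigma_l$ is its counterpart in class 3 for a unit input at level $l$. On gap $s'$, the function $\sigma_l$ is a polynomial of degree at most $k$ in $v'=z_{s'}-z'$. Its coefficients are non-negative, and all of them are found in $O(k^4)$ operations.

It remains to integrate $v^\alpha v'^\beta(z'-z)^p/(\alpha!\,\beta!\,p!)$ over each pair of gaps $s\le s'$, for $\alpha,\beta\le k$. Put $N=\alpha+\beta+p+2$. For $s=s'$ the integral is $x_s^N/N!$.

For $s<s'$, let $Y$ be the sum of the intervening gaps. As in (9), the integral is $1/N!$ times the sum of the terms of $(x_s+Y+x_{s'})^N$ with degree greater than $\alpha$ in $x_s$ and greater than $\beta$ in $x_{s'}$. Repeated squaring with two pooled variables gives all these sums in $O(k^4\log n)$ operations per pair of gaps. The total for class 4 is $O(k^6\log n)$. ∎

*Proof of Theorem 1.* Take $k=\lceil n^{1/6}\rceil$, and pad the last block with zero gaps if necessary. There are $O(n/k)$ blocks. By Proposition 4 their total cost is

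$$O\Big(\frac nk\big(n^{1+\varepsilon}+k^6\log^6n\big)\Big)=O(n^{11/6+\varepsilon}).$$

This gives (1) and (2). For the one-sided p-value, the entries $Q(i-1,i-1)$ within a block depend only on its lowest $k+1$ levels. They cost $O(k^3)$ per block, and (4) then takes $O(n\log n)$ operations. ∎

## 6. A simple variant

We now prove Theorem 2. Given weights $w_i\ge0$, define polynomials by

$$G_{n+1}=w_{n+1},\qquad G_i(t)=w_i+\int_t^{B_i}G_{i+1}(u)\,du.$$

Expanding the repeated integral gives $G_1(0)=\sum_{i=1}^{n+1}w_iQ(i-1,i-1)$. Taking $w_{n+1}=n!$ and all other weights zero yields NCPROB. Taking the weights in (4), with $w_{n+1}=0$, yields the p-value.

We keep each polynomial in a Newton basis whose nodes take only $O(\log n)$ distinct values. Write $G\langle\tau_0,\dots,\tau_m\rangle$ for $(-1)^m$ times the divided difference of $G$. For $\deg G\le D$ and nodes $\tau_0\le\dots\le\tau_D$,

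$$G(t)=\sum_{m=0}^D\gamma_m\prod_{i<m}(\tau_i-t),\qquad\gamma_m=G\langle\tau_0,\dots,\tau_m\rangle.\tag{12}$$

Set $e_m(\sigma)=G\langle\tau_0,\dots,\tau_m,\sigma\rangle$. The recurrence for divided differences (de Boor, 2005) gives

$$e_D(\sigma)=0,\qquad e_{m-1}(\sigma)=\gamma_m+(\tau_m-\sigma)e_m(\sigma).\tag{13}$$

This is subtraction-free when $\sigma\le\tau_m$ and the node differences are available.

**Lemma 4.** *If $G'=-g$ and $m\ge1$, then*

$$m\gamma_m=g\langle\tau_1,\dots,\tau_m\rangle+\sum_{i=1}^m(\tau_i-\tau_0)e_m(\tau_i).\tag{14}$$

*Proof.* Take the divided difference of $t\mapsto G(\tau_0+\lambda(t-\tau_0))$ at $\tau_0,\dots,\tau_m$. It equals $\lambda^m$ times the divided difference of $G$ at the nodes $\tau_0+\lambda(\tau_i-\tau_0)$. Differentiating both expressions at $\lambda=1$ gives

$$G'[\tau_1,\dots,\tau_m]=mG[\tau_0,\dots,\tau_m]+\sum_{i=1}^m(\tau_i-\tau_0)G[\tau_0,\dots,\tau_m,\tau_i].$$

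Multiply by $(-1)^m$. ∎

*Proof of Theorem 2.* Start from $G_{n+1}$ with the single node $1$. We maintain the following invariant. The nodes form runs of equal values, and the run lengths are the powers of two in the binary expansion of the number of nodes, shortest first. For $i=n,\dots,1$, perform two steps.

1. *Integrate.* Label the nodes of $G_{i+1}$ as $\tau_1,\dots,\tau_D$, and prepend $\tau_0=B_i$. For $m=D,\dots,1$, compute $\gamma_m$ from (14). Then use (13) to compute $e_{m-1}(\sigma)$ for each node value $\sigma\le\tau_{m-1}$. Finally set $\gamma_0=w_i$. Equal nodes share their terms in (14), so this costs $O(n\log n)$.

2. *Merge.* Let $2^r$ be the largest power of two dividing $D+1$. For $p=1,\dots,2^r-1$ in turn, replace $\tau_p$ by $\tau_0$. Each replacement leaves $\gamma_m$ unchanged for $m<p$. For $m\ge p$ it adds $(\tau_p-\tau_0)e_m(\tau_0)$ to $\gamma_m$, where $e_m$ is computed from (13) before the replacement. Each replacement costs $O(n)$, and together they restore the invariant.

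The numbers $2^r$ sum to $O(n\log n)$ over all steps, so the total cost is $O(n^2\log n)$. The differences between the $O(\log n)$ current node values are maintained by adding gaps. At the end, evaluate (12) at $t=0$ by Horner's rule. Only $O(n)$ numbers are kept at any time. ∎

**Remark 1.** In floating point, each node difference and each $1-B_i$ can be formed directly from the input bounds with one rounding. Consider any chain of dependencies in the algorithm. Its index $m$ rises at most $n$ times, so it also falls at most $n$ times. Each change of index adds $O(\log n)$ roundings, and each of the $O(n\log n)$ replacements adds $O(1)$. The weights carry $O(n)$ roundings.

Barring overflow and underflow, the relative error is therefore at most $\exp(O(\mathbf u\,n\log n))-1$. This holds for all bounds, however small the p-value is.

## 7. Conclusion

Cancellation is not responsible for the difference between the cubic and the quadratic methods. One-sided p-values, and both kinds of non-crossing probability, can be computed exactly in subquadratic time using non-negative numbers only. For one-sided problems, the recurrences (13) and (14) come within a logarithmic factor of quadratic time and have a uniform relative error bound.

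We have not implemented either algorithm, and we do not claim that the exponent $11/6$ is optimal. Theorem 1 does not cover the complement of (2). The true complexity of (1), with or without subtraction, lies between $n\log n$ and $n^{11/6+\varepsilon}$.

## Appendix A. A lower bound

We use two classical results on the number $\mathcal L$ of multiplications and divisions needed to compute a polynomial $f$.

- All first partial derivatives of $f$ can be computed with at most $3\mathcal L$ such operations (Baur and Strassen, 1983).
- If the graph of a polynomial map meets a complex affine subspace in $D$ isolated points, then computing the map takes at least $\log_2D$ such operations (Strassen, 1973).

**Proposition 5.** *Any algorithm that computes (1) exactly, using $+,-,\times,\div$, comparisons and real constants, performs at least $\frac13\log_2((n-1)!)$ multiplications and divisions on some input.*

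*Proof.* Some branch of the algorithm is followed on a set of positive measure. That branch computes the polynomial NCPROB identically. Put $y_i=1-B_i$. By (4),

$$f(y):=1-\mathrm{NCPROB}=\sum_{i=1}^n\binom n{i-1}P_i(y)\,y_i^{n-i+1},$$

where $P_i=(i-1)!\,Q(i-1,i-1)$ is a polynomial with $P_i(0)=1$.

Substitute $y_i=\delta^{n!/(n-i+1)}\zeta_i$. Then $f_\delta(\zeta):=\delta^{-n!}f(y)$ is a polynomial in $(\delta,\zeta)$, and

$$f_0(\zeta)=\sum_{i=1}^n\binom n{i-1}\zeta_i^{n-i+1}.$$

Consider the system consisting of $\zeta_n=1$ and $\partial f_\delta/\partial\zeta_i=1$ for $i<n$. At $\delta=0$ it has $(n-1)!$ nonsingular complex solutions. By the implicit function theorem, they persist for small $\delta\ne0$. Undoing the scaling, the graph of $\nabla f$ meets an affine subspace in at least $(n-1)!$ isolated points. Hence $3\mathcal L\ge\log_2((n-1)!)$. ∎
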